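# Sharp limits on the value of inexact pairs in randomization inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariate-adaptive randomization inference (Pimentel and Huang 2024) lets a matched study keep pairs that a propensity score caliper would exclude, by permuting treatment with probabilities proportional to propensity odds. We determine how much such pairs can add. Units are sampled independently from a fixed population with a known propensity score and no unobserved confounding. Designs are compared in large samples by their effective number of pairs, which we relate to local power against a constant effect with homoskedastic normal errors. For every pair matching rule whose covariate-adaptive difference-in-means test is asymptotically valid at all levels under all sharp nulls, this number is at most $(1+\sqrt2)/2\approx1.207$ times the number of pairs available under a vanishing caliper. The constant is attained. We find the exact optimum in every population and achieve it with a rule that folds the propensity scale at one half and makes the test exact in finite samples. Other permutation distributions can do better. Among those that approximate, in total variation, the distribution of treatment given the match and the treatments of unmatched units, the sharp constant is $3/2$ if pairs are permuted independently and $2$ if they need not be. In the last case we again find the optimum in every population.

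**Keywords:** caliper, efficiency bound, matching, permutation test, propensity score.

## 1 Introduction

### 1.1 Asking what an inexact pair is worth

Where the propensity score exceeds one half, treated units outnumber controls, and pair matching cannot give each of them a close partner however large the sample becomes (Sävje 2022). The traditional response is to impose a caliper and discard the excess. Pimentel and Huang (2024) propose to keep the inexact pairs and to permute treatment within each pair in proportion to propensity odds. They present the retained sample as an advantage over calipers, observe a modest gain in precision in simulations, and ask for a power analysis that would tell investigators how to match.

This leaves open how large the advantage can be. A caliper may discard nearly all treated units, so one might expect very large gains in some populations. On the other hand, a pair with very unequal propensity scores has a nearly predictable assignment and carries little information. Pairs also cannot be chosen freely. The match is built from the observed treatments, and this *$Z$-dependence* can invalidate the permutation probabilities. A satisfactory answer must therefore optimize over matching rules subject to validity of the test that follows.

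We solve this problem for pair matching in large independent samples from a fixed population, with a known propensity score and no unobserved confounding. A pair whose assignments are permuted with probabilities $p$ and $1-p$ counts as $4p(1-p)$ effective pairs. We call a design calibrated if its permutation distribution approaches, in total variation, the true distribution of treatment given the match and the treatments of unmatched units. The table gives the supremum, over populations and calibrated designs, of the ratio of effective pairs to the pairs available under a vanishing caliper.

| Permutation distribution | Sharp constant | Result |
|---|---|---|
| Independent pairs, propensity odds | $(1+\sqrt2)/2$ | Theorems 1 and 2 |
| Independent pairs, arbitrary probabilities | $3/2$ | Theorem 3 |
| Arbitrary dependence across pairs | $2$ | Theorem 4 |

Under a constant effect with homoskedastic normal errors, these are also the largest relative efficiencies attainable with any test statistic. In that model a calibrated covariate-adaptive design lowers the detectable effect by less than 9%. The first bound on effective pairs needs much less than calibration: a rule that exceeds it by a fixed margin makes the difference-in-means test reject a particular true null hypothesis with probability tending to one.

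Section 2 defines designs, connects effective pairs to power, and establishes the caliper benchmark. Section 3 gives the bound for covariate-adaptive inference and constructs an optimal match. Section 4 treats other permutation distributions. Section 5 compares the results in a two-level population, and Section 6 discusses related work and remaining questions. Proofs are in the appendix.

## 2 Formal framework and a caliper benchmark

### 2.1 Paired designs and their reference distributions

Let $(X_i,Z_i)$, $i=1,\dots,n$, be independent draws from a fixed population, with covariates $X_i\in\mathbb R^d$ and treatment $Z_i\in\{0,1\}$. Here $n$ counts units before matching. Write $\lambda_i=P(Z_i=1\mid X_i)\in(0,1)$ and $\eta_i=\log\{\lambda_i/(1-\lambda_i)\}$, dropping the subscript for a generic unit. Potential outcomes are independent of treatment given covariates.

A *matching rule* returns a set $\mathcal M$ of $K$ disjoint treated-control pairs. It may use $\mathbf X$, $\mathbf Z$, their population distribution, and independent auxiliary random numbers, but not outcomes. The members of pair $k$ are labeled $k1$ and $k2$ in the order of their sample indices.

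Inference conditions on a $\sigma$-field $\mathcal F$. It contains $\mathbf X$, $\mathcal M$ and the treatments of unmatched units, and may contain other functions of the rule's inputs. Given $\mathcal F$, the vector $\mathbf Z$ lies in a known set $\mathcal Z_{\mathcal M}$ of $2^K$ vectors related by swaps within pairs.

A *design* specifies, for each $n$, a rule, a choice of $\mathcal F$, and an $\mathcal F$-measurable *reference distribution* $Q$ on $\mathcal Z_{\mathcal M}$. Its randomization tests reject when

$$Q\{\mathbf z:T(\mathbf z,\mathbf Y)\ge T(\mathbf Z,\mathbf Y)\}\le\alpha .$$

The statistic $T$ may depend on $\mathcal F$ and on all $n$ outcomes. Define the *calibration error*

$$\varepsilon_n=E\,d_{TV}\{Q,\;P(\mathbf Z\in\cdot\mid\mathcal F)\},$$

and call the design *calibrated* if $\varepsilon_n\to0$. Whenever $\mathbf Y$ is independent of $\mathbf Z$ given $\mathcal F$, as under the sharp null, the rejection probability is at most $\alpha+\varepsilon_n$, since it would be at most $\alpha$ if $\mathbf Z$ were drawn from $Q$. This is the guarantee used by Berrett et al. (2020) and by Pimentel and Huang.

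A design has *independent pairs* if $Q$ is a product over pairs. It is *covariate-adaptive* if $Q$ is the particular product $Q_\lambda$ with

$$Q_\lambda(z_{k1}=1)=\frac{e^{\eta_{k1}}}{e^{\eta_{k1}}+e^{\eta_{k2}}}.\tag{1}$$

### 2.2 Power depends on an effective number of pairs

Put $p_i=Q(z_i=1)$, so that $p_i=Z_i$ for unmatched units. The *effective number of pairs* is

$$J_n=\sum_{k=1}^K4p_{k1}p_{k2}=2\sum_{i=1}^np_i(1-p_i).$$

It equals $K$ under uniform permutation. To interpret it in general, consider the local alternative

$$Y_i=\mu(X_i)+\theta n^{-1/2}Z_i+\sigma e_i,\qquad\theta,\sigma>0,\tag{2}$$

where the $e_i$ are independent standard normal variables, independent of everything else. An experiment with $jn$ exactly matched pairs has limiting power

$$\beta(j)=\Phi\left\{\Phi^{-1}(\alpha)+(\theta/\sigma)\sqrt{j/2}\right\}.$$

The semiparametric bound for a constant effect, using the whole sample, corresponds to $j_{\rm full}=2E\{\lambda(1-\lambda)\}$ (Chamberlain 1992).

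Call a design *weakly dependent* if the largest eigenvalue of $\operatorname{Cov}_Q(\mathbf z)$ is bounded by a constant. Every design with independent pairs has this property.

**Proposition 1.** *Consider a calibrated design under model (2).*

*(a) If it is weakly dependent and $J_n/n\le j+o_P(1)$, the upper limit of the power of any of its randomization tests is at most $\beta(j)$.*

*(b) If it is weakly dependent and $J_n/n\to j>0$ in probability, the test based on the difference in means of $Y_i-\mu(X_i)$ has power tending to $\beta(j)$.*

*(c) Without any condition on dependence, the upper limit of the power of any of its randomization tests is at most $\beta(j_{\rm full})$.*

For weakly dependent calibrated designs, ratios of effective pairs are therefore relative efficiencies of the best tests. The upper bounds allow the statistic to use the true function $\mu$, so regression adjustment cannot overcome them.

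### 2.3 What a caliper achieves

We will repeatedly use the following familiar device. Assign each unit to a stratum using only $X_i$ and auxiliary randomness. Then, independently in each stratum, draw a treated-control matching uniformly from those of maximum size. We call this *random pairing within strata*.

**Lemma 1.** *Under random pairing within strata, let $\mathcal F$ be generated by $\mathbf X$, the strata, $\mathcal M$ and the unmatched treatments. Then $P(\mathbf Z\in\cdot\mid\mathcal F)=Q_\lambda$.*

Call a unit a *minority unit* if it is treated with $\lambda\le1/2$ or is a control with $\lambda>1/2$, and a *majority unit* otherwise. Minority units have population frequency

$$j_{\rm cal}=E\min(\lambda,1-\lambda).$$

A pair *straddles* one half if exactly one member has $\lambda>1/2$. Every other pair contains exactly one minority unit. Under a caliper tending to zero, a straddling pair must contain a unit whose score is just above one half, and there are $o_P(n)$ such units. Hence $K/n\le j_{\rm cal}+o_P(1)$ under any vanishing caliper. This benchmark can be reached. Throughout, let $\delta_n=n^{-2/3}$.

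**Proposition 2.** *There is a rule with caliper $\delta_n$ on the logit scale for which $K/n\to j_{\rm cal}$ in probability and uniform permutation is calibrated. The rule does not depend on $\mu$. Under (2) with $E\mu(X)^2<\infty$, its unadjusted difference-in-means test has power tending to $\beta(j_{\rm cal})$.*

## 3 Bounding the gain from covariate-adaptive inference

### 3.1 A ceiling for every matching rule

In this section $Q=Q_\lambda$. Write $h(r)=\tanh(r/2)$ and

$$V_k=p_{k1}-p_{k2}=h(\eta_{k1}-\eta_{k2}),\qquad\text{so that}\qquad J_n=\sum_k(1-V_k^2).$$

Let $\Psi$ be the set of functions $\psi:\mathbb R\to[0,1]$ satisfying

$$0\le\psi(x)-\psi(y)\le h(x-y)\qquad\text{for all }x\ge y,$$

and define $L(\psi)=E|Z-\psi(\eta)|$. Each member of $\Psi$ gives both a bound on $J_n$ and an outcome that exposes any violation of the bound.

**Theorem 1.** *Fix any population, any matching rule, any $\psi\in\Psi$ and any $\sigma\ge0$. Let $Y_i(1)=Y_i(0)=\psi(\eta_i)+\sigma e_i$, and let $\widehat p_n$ be the one-sided covariate-adaptive p-value for the difference in means. For all $\gamma>0$ and $\alpha\in(0,1)$,*

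$$P\{J_n/n\ge L(\psi)+\gamma\ \text{ and }\ \widehat p_n>\alpha\}\to0.$$

*Consequently $J_n/n\le L(\psi)+o_P(1)$ if $\limsup_nP(\widehat p_n\le\alpha)\le\alpha$ for every $\alpha$, and in particular if the design is calibrated. The function $\psi_0(x)=(1+\tanh x)/2$ belongs to $\Psi$, and*

$$L(\psi_0)=E\left\{\frac{\lambda(1-\lambda)}{\lambda^2+(1-\lambda)^2}\right\}\le\frac{1+\sqrt2}{2}\,j_{\rm cal}.\tag{3}$$

The theorem allows arbitrary $Z$-dependence. A rule can produce a match that appears to contain more information than (3) allows. When the excess is a fixed fraction of $n$, however, the test detects a spurious effect on the bounded outcome $\lambda^2/\{\lambda^2+(1-\lambda)^2\}$, even though it uses the true propensity score.

### 3.2 The best match folds the propensity scale

To find the optimum in a given population, measure the excess of treated units above one half and the excess of controls below it. For $x\ge0$, set

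$$H_\pm(x)=E\left[\,|2\lambda-1|\,1\{0<\pm\eta\le x\}\right],\qquad m_\pm=H_\pm(\infty),\qquad m=\min(m_+,m_-).$$

For $0<t<m_\pm$ let $x_\pm(t)=\inf\{x:H_\pm(x)\ge t\}$, and for $0<t<m$ let $r(t)=x_+(t)+x_-(t)$. Thus $r(t)$ is the logit distance between the two points at which, moving outward from one half, each side has accumulated excess $t$.

Give a unit with $\pm\eta>0$ the *folded score*

$$S=H_\pm(|\eta|-)+\xi\{H_\pm(|\eta|)-H_\pm(|\eta|-)\},$$

where $H_\pm(x-)$ is a left limit and $\xi$ is an independent uniform variable that splits atoms. The *folded match* is random pairing within the following strata.

1. Units with $S<m$ are stratified by $\lceil r(S)/\delta_n\rceil$, pooling the two sides of one half.
2. Units with $\eta=0$ form one stratum.
3. The remaining units are stratified by $\lceil\eta/\delta_n\rceil$.

Each stratum of the first kind joins high-propensity units to just enough low-propensity units that half its members are expected to be treated.

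**Theorem 2.** *In every population,*

$$\min_{\psi\in\Psi}L(\psi)=j_{\rm adapt}:=j_{\rm cal}+\int_0^m\frac{2}{1+e^{r(t)}}\,dt.$$

*The folded match with reference distribution $Q_\lambda$ has $\varepsilon_n=0$ for every $n$, and $J_n/n\to j_{\rm adapt}$ in probability.*

Theorems 1 and 2 and Proposition 1 together answer the design question.

**Corollary 1.** *Under (2), the largest limiting power over all calibrated covariate-adaptive pair designs and all test statistics is $\beta(j_{\rm adapt})$. Moreover $j_{\rm adapt}/j_{\rm cal}\le(1+\sqrt2)/2$. Equality holds when $\lambda$ takes the values $1/\sqrt2$ and $1-1/\sqrt2$ with equal probability.*

The equality case is computed in Section 5. For any target power, the effect detectable by such a design is at least $\{2/(1+\sqrt2)\}^{1/2}>0.91$ times the effect detectable by the caliper design of Proposition 2.

## 4 Gains available under other reference distributions

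### 4.1 Independent pairs with arbitrary probabilities

Because a matching rule sees treatment, it can deliberately produce conditional probabilities different from (1). The next result shows how much this freedom is worth if pairs are still permuted independently. For $0<a<1/2$, let $P_a$ be a population in which $\lambda$ equals $a$ or $1-a$ with equal probability. In this population $j_{\rm cal}=a$.

**Theorem 3.** *In every population, every calibrated design with independent pairs satisfies*

$$J_n/n\le j_{\rm cal}+\tfrac12E\{\lambda(1-\lambda)\}+o_P(1)\le\tfrac32\,j_{\rm cal}+o_P(1).$$

*In $P_a$ there is a calibrated design with independent pairs for which*

$$J_n/n\to a\left\{1+\tfrac12(1-a)(1-2a)\right\}\quad\text{in probability}.$$

*Letting $a\downarrow0$ shows that $3/2$ cannot be lowered.*

The obstruction here is a variance. Swapping a straddling pair changes the number of minority units by two, and independent swaps cannot make that number more variable than it was before matching. The argument uses the fact that $\mathcal F$ contains the unmatched treatments. This is automatic when all treated units are matched, and it is the convention of Pimentel and Yu (2024). We do not claim the bound under coarser conditioning.

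### 4.2 Dependent pairs

We finally allow any reference distribution. This class includes the match-adaptive inference of Pimentel and Yu (2024) with a known propensity score. For $t,u\in[0,1]$, define

$$g_t(u)=\min\{u(1-t),(1-u)t\},\qquad G(t)=Eg_t(\lambda),$$

$$j_{\rm any}=4\int_0^1\min\{G(t),G(1-t)\}\,dt.$$

**Theorem 4.** *In every population, every calibrated design satisfies $J_n/n\le j_{\rm any}+o_P(1)$. There is a weakly dependent design with $\varepsilon_n=0$ for which $J_n/n\to j_{\rm any}$ in probability. Furthermore,*

$$j_{\rm any}\le j_{\rm full}\le2j_{\rm cal},$$

*and $j_{\rm any}=j_{\rm full}$ if and only if $\lambda$ and $1-\lambda$ have the same distribution. In $P_a$ the ratio $j_{\rm any}/j_{\rm cal}$ is $2(1-a)$, so the constant $2$ cannot be lowered.*

The two treatment probabilities in a pair sum to one, so their distribution across matched units is symmetric about one half. The theorem says that the cost of making the propensity distribution symmetric is the only unavoidable loss of effective pairs.

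## 5 Comparison in a two-level population

The population $P_a$ shows where the constants come from. Call a straddling pair *reversed* if its low-propensity member is treated, and suppose the reference distribution gives this event probability $q$. The pair contributes $4q(1-q)$ to $J_n$. For the reference distribution to be accurate, about a fraction $q$ of these pairs must actually be reversed. Each reversed pair uses two minority units, which could otherwise have formed two exact pairs. The net gain per straddling pair is therefore $2q(1-2q)$.

Formula (1) fixes $q=a^2/\{a^2+(1-a)^2\}$. In Theorem 2 we have $m=(1-2a)/2$ and $r(t)=2\log\{(1-a)/a\}$, so

$$j_{\rm adapt}=a+(1-2a)q=\frac{a(1-a)}{a^2+(1-a)^2}.$$

When $a$ is near one half, a caliper discards few units. When $a$ is near zero it discards almost all of them, but $q$ is of order $a^2$ and the extra pairs add little. The ratio $j_{\rm adapt}/a$ peaks at $a=1-1/\sqrt2$, where it equals $(1+\sqrt2)/2$. The designs of Section 4 do better for small $a$ by making $q$ of order $a$.

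The table lists the best ratios to $j_{\rm cal}$. For independent pairs it gives the lower and upper bounds implied by Theorems 2–4.

| $a$ | Covariate-adaptive | Independent pairs | Unrestricted |
|---|---|---|---|
| $0.4$ | 1.154 | 1.154 to 1.200 | 1.200 |
| $1-1/\sqrt2$ | 1.207 | 1.207 to 1.354 | 1.414 |
| $0.1$ | 1.098 | 1.360 to 1.450 | 1.800 |
| $0.01$ | 1.010 | 1.485 to 1.495 | 1.980 |

The validity condition in Theorem 1 cannot be dropped. Consider the natural rule that forms as many exact pairs as possible and then pairs leftover units across levels. Under $Q_\lambda$ it has $J_n/n\to a+2(1-2a)q(1-q)$. This exceeds $L(\psi_0)=a+(1-2a)q$, because with probability tending to one the rule creates no reversed pairs. By Theorem 1, its type I error for the outcome $\psi_0(\eta)$ tends to one.

## 6 Discussion

In the setting studied here, retaining inexact pairs under the odds formula adds at most about 21% to the effective sample, and the folded match obtains all of the gain available in each population. Larger improvements within paired randomization inference require a different reference distribution.

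The closest earlier work concerns validity. Pashley et al. (2021) explain why conditional inference must account for the matching algorithm, and Lemma 1 applies their invariance principle to stratified matching of the kind used by Iacus et al. (2012). Guo and Rothenhäusler (2023) and Jin (2026) study when uniform permutation is valid after optimal matching. Their positive results for the unadjusted test assume propensity scores below one half, where $j_{\rm cal}=j_{\rm adapt}=j_{\rm any}$. Pimentel and Yu (2024) derive the true conditional distribution for optimal matching on a score. Zhu et al. (2023) extend the odds probabilities to inference on average effects. Li (2024) permutes outcomes using their conditional distribution, an approach outside our class of designs. To our knowledge, earlier work neither optimizes effective sample size over matching rules nor obtains the optima in Theorems 2 and 4.

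Several ingredients are classical. The weight $\min(\lambda,1-\lambda)$ is the analogue of caliper pair matching identified by Li and Greene (2013). The elementary inequality $j_{\rm full}\le2j_{\rm cal}$ is the one behind the nearest-neighbor bound of Cover and Hart (1967). The class $\Psi$ consists of Kantorovich potentials for the concave cost $h$, and nested solutions are familiar for concave transport costs on the line (McCann 1999). Sävje (2022) also uses a propensity region in which half the units are treated, to describe optimal matching. Theorem 4 uses the threshold decomposition of quadratic loss (Schervish 1989) and the martingale coupling of Strassen (1965).

Three directions remain. First, for independent pairs we have found the sharp universal constant but not the optimum in each population. Second, our results do not cover sets with several controls. Nor does the comparison cover matching confined to small blocks, where the caliper benchmark may be out of reach. Third, our power calculations assume a constant effect, homoskedastic normal errors and no hidden bias. Retaining treated units also affects the estimand under heterogeneous effects and the sensitivity to unobserved confounding, and those criteria may favor other matches.

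## A Appendix

### A.1 Proof of Proposition 1

**Upper bounds.** Let $\boldsymbol\pi$ be an $\mathcal F$-measurable vector with

$$\|\mathbf Z-\boldsymbol\pi\|^2/n\le j/2+o_P(1).\tag{4}$$

We show that the upper limit of the power is at most $\beta(j)$. Define $Y_i^\circ=\mu(X_i)+\theta n^{-1/2}\pi_i+\sigma e_i$. This vector is independent of $\mathbf Z$ given $\mathcal F$, so the test applied to $\mathbf Y^\circ$ rejects with probability at most $\alpha+\varepsilon_n$.

Condition on $\mathbf X$, $\mathbf Z$ and the auxiliary randomness, and let $A$ be the conditional rejection probability for $\mathbf Y^\circ$. The rejection region is now a fixed subset of $\mathbb R^n$. The vectors $\mathbf Y$ and $\mathbf Y^\circ$ are normal with covariance $\sigma^2I$, and their means are $\theta n^{-1/2}\|\mathbf Z-\boldsymbol\pi\|$ apart. Fix $d_0>(\theta/\sigma)\sqrt{j/2}$. By the Neyman–Pearson lemma and (4), the power is at most

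$$E\,\Phi\{\Phi^{-1}(A)+d_0\}+o(1)\le\Phi\{\Phi^{-1}(\alpha+\varepsilon_n)+d_0\}+o(1).$$

The second step is Jensen's inequality for the increasing concave function $u\mapsto\Phi\{\Phi^{-1}(u)+d_0\}$. Letting $d_0$ decrease proves the claim.

For (c), take $\pi_i=\lambda_i$. The law of large numbers gives (4) with $j=j_{\rm full}$. For (a), take $\boldsymbol\pi=\mathbf p$. Every binary vector $\mathbf z$ satisfies

$$\|\mathbf z-\mathbf p\|^2=J_n/2+\sum_i(1-2p_i)(z_i-p_i).\tag{5}$$

Under $Q$ the last sum has mean zero and variance $O(n)$. By calibration it is $o_P(n)$ at $\mathbf z=\mathbf Z$, which gives (4).

**Attainment.** We follow the argument of Hoeffding (1952). At a cost of at most $\varepsilon_n$ in the rejection probability, suppose that $\mathbf Z$ has conditional distribution $Q$. Let $\mathbf Z'$ and $\mathbf Z''$ be further conditionally independent draws from $Q$. On $\mathcal Z_{\mathcal M}$, the difference in mean residuals is an increasing affine function of

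$$T(\mathbf z)=n^{-1/2}\sum_i(z_i-p_i)\{Y_i-\mu(X_i)\}=\frac\theta n(\mathbf z-\mathbf p)^T\mathbf Z+\frac\sigma{\sqrt n}(\mathbf z-\mathbf p)^T\mathbf e.$$

By (5), each of $\mathbf Z-\mathbf p$, $\mathbf Z'-\mathbf p$ and $\mathbf Z''-\mathbf p$ has squared length $nj/2+o_P(n)$. By weak dependence, their inner products with one another and with $\mathbf p$ are $O_P(\sqrt n)$. Hence $T(\mathbf Z)$, $T(\mathbf Z')$ and $T(\mathbf Z'')$ converge jointly to independent normal variables with variance $s^2=\sigma^2j/2$ and means $\theta j/2$, $0$ and $0$.

The first two moments of $Q\{T(\mathbf z)\le x\}$ therefore tend to $\Phi(x/s)$ and $\Phi(x/s)^2$. This distribution function thus converges in probability to $\Phi(x/s)$, uniformly in $x$ by monotonicity. The p-value is $1-\Phi\{T(\mathbf Z)/s\}+o_P(1)$, and the power tends to $\beta(j)$. $\square$

### A.2 Proofs of Lemma 1 and Proposition 2

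**Lemma 1.** Given the strata and $\mathbf Z=\mathbf z$, the probability of selecting a particular maximum matching depends only on the numbers of treated and control units in each stratum. Swaps within its pairs preserve these numbers and keep it a maximum matching. The selection probability is therefore constant on $\mathcal Z_{\mathcal M}$. By Bayes' rule, $P(\mathbf Z=\mathbf z\mid\mathcal F)$ is proportional on that set to $\prod_i\lambda_i^{z_i}(1-\lambda_i)^{1-z_i}$. Normalizing gives $Q_\lambda$. $\square$

**A counting bound.** Suppose strata are determined by $\lceil W/\delta_n\rceil$, for a unit-level real variable $W$ with a fixed distribution, together with a label taking $b_n=o(n^{1/3})$ values. Let $D_s$ be the number of treated units minus the number of controls in stratum $s$. Random pairing leaves $|D_s|$ of its units unmatched. We claim that

$$\sum_sE|D_s-ED_s|=o(n).\tag{6}$$

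A stratum of probability $w_s$ has $E|D_s-ED_s|\le\min(\sqrt{nw_s},2nw_s)$. For $B\ge1$, only $O(Bb_n/\delta_n)$ strata meet $\{|W|\le B\}$. The Cauchy–Schwarz inequality therefore bounds the sum by $O(\sqrt{nBb_n/\delta_n})+2nP(|W|>B)$. Divide by $n$, let $n\to\infty$, and then let $B\to\infty$.

**Proposition 2.** Choose nested finite partitions of $\mathbb R^d$ that generate the Borel sets, the $n$th having $o(n^{1/3})$ cells. Pair at random within strata defined by the cell and by $\lceil\eta/\delta_n\rceil$. The function $2\lambda-1$ does not change sign within a stratum, so (6) gives

$$n-2K=\sum_s|D_s|=nE|2\lambda-1|+o_P(n).$$

Hence $K/n\to j_{\rm cal}$.

By Lemma 1 the conditional distribution of treatment is $Q_\lambda$. Its chi-squared divergence from the uniform distribution is $\prod_k(1+V_k^2)-1$, where $V_k=h(\eta_{k1}-\eta_{k2})$. Since $|V_k|\le\delta_n/2$, this is at most $\exp(n\delta_n^2/8)-1\to0$. Uniform permutation is therefore calibrated.

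Let $\mu_n(X)$ be the conditional mean of $\mu(X)$ given its cell. Martingale convergence in $L^2$ gives

$$\sum_k\{\mu(X_{k1})-\mu(X_{k2})\}^2\le2\sum_i\{\mu(X_i)-\mu_n(X_i)\}^2=o_P(n).$$

Using outcomes in place of residuals thus changes the statistic $T$ of Section A.1 by a term with mean zero and variance $o_P(1)$ under uniform permutation. The joint limit found there is unchanged, and the power tends to $\beta(j_{\rm cal})$. $\square$

### A.3 Proof of Theorem 1

Write $\psi_i=\psi(\eta_i)$, $d_k=\psi_{k1}-\psi_{k2}$ and

$$R=\sum_k(Z_{k1}-Z_{k2}-V_k)d_k.$$

In each pair, $|Z_{k1}-\psi_{k1}|+|Z_{k2}-\psi_{k2}|=1-(Z_{k1}-Z_{k2})d_k$. Summing gives the identity

$$J_n=\sum_{i\text{ matched}}|Z_i-\psi_i|+R-\sum_kV_k(V_k-d_k).\tag{7}$$

Since $|d_k|\le|V_k|$, every term of the last sum is nonnegative. Extending the first sum to all units and applying the law of large numbers yields

$$R\ge J_n-nL(\psi)-o_P(n).\tag{8}$$

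The difference-in-means test is equivalent to the test based on

$$T(\mathbf z)=\sum_k(z_{k1}-z_{k2}-V_k)(Y_{k1}-Y_{k2}).$$

Given the treatments, covariates and match, $T(\mathbf Z)-R$ has mean zero and variance at most $8\sigma^2K$. By (8), on the event $\{J_n/n\ge L(\psi)+\gamma\}$ we have $T(\mathbf Z)\ge\gamma n/2$, apart from an event of vanishing probability.

Under $Q_\lambda$, the statistic has mean zero and variance

$$\sum_k(1-V_k^2)(Y_{k1}-Y_{k2})^2\le2\sum_iY_i^2=O_P(n).$$

When $T(\mathbf Z)\ge\gamma n/2$, Chebyshev's inequality therefore bounds the p-value by $O_P(1/n)$. This proves the first assertion. It implies that

$$\limsup_nP\{J_n/n\ge L(\psi)+\gamma\}\le\limsup_nP(\widehat p_n\le\alpha)$$

for every $\alpha$, and letting $\alpha\downarrow0$ proves the second.

For $x\ge y$,

$$0\le\psi_0(x)-\psi_0(y)=\frac{\sinh(x-y)}{\cosh(x-y)+\cosh(x+y)}\le\frac{\sinh(x-y)}{\cosh(x-y)+1}=h(x-y),$$

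so $\psi_0\in\Psi$. The equality in (3) follows from $\psi_0(\eta)=\lambda^2/\{\lambda^2+(1-\lambda)^2\}$. With $u=\max(\lambda,1-\lambda)$, the ratio of its integrand to $\min(\lambda,1-\lambda)$ is

$$\frac1{2u+u^{-1}-2}\le\frac1{2\sqrt2-2}=\frac{1+\sqrt2}2.\qquad\square$$

### A.4 Proof of Theorem 2

We construct a function $\psi_*\in\Psi$, evaluate $L(\psi_*)$, and show that the folded match makes the bound from (7) asymptotically tight.

**Construction of $\psi_*$.** Both $x_+$ and $x_-$ are nonnegative and nondecreasing. The assignments $b(0)=0$ and $b(r(t))=x_+(t)$, for $0<t<m$, therefore define a nondecreasing 1-Lipschitz function on a subset of $[0,\infty)$. Extend it by continuity and by linear interpolation across gaps. If its domain is bounded, continue with slope $1$ when $m_+\le m_-$ and with slope $0$ otherwise.

The intervals $I_r=[b(r)-r,\,b(r)]$, $r\ge0$, are nested, have length $r$, and satisfy $I_{r(t)}=[-x_-(t),x_+(t)]$. Define

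$$\rho(y)=\inf\{r:y\in I_r\},\qquad\psi_*(x)=\int_{-\infty}^xh'\{\rho(y)\}\,dy,$$

with $\inf\emptyset=\infty$ and $h'(\infty)=0$. The set $\{\rho\le r\}$ is $I_r$, which has length $r$. Hence the integrand has integral $h(r)$ over $I_r$ and integral $1$ over $\mathbb R$.

Because $h'$ decreases on $[0,\infty)$, the integrand is at least $h'(r)$ on $I_r$ and at most $h'(r)$ elsewhere. Its integral over any interval of length $r$ is thus at most $h(r)$. This shows that $\psi_*\in\Psi$ and that

$$\psi_*\{x_+(t)\}-\psi_*\{-x_-(t)\}=h\{r(t)\},\qquad0<t<m.\tag{9}$$

If $m<t<m_+$, our choice of extension ensures that no $I_r$ extends above $x_+(t)$. If $m<t<m_-$, no $I_r$ extends below $-x_-(t)$. Therefore

$$\psi_*\{x_+(t)\}=1\quad(m<t<m_+),\qquad\psi_*\{-x_-(t)\}=0\quad(m<t<m_-).\tag{10}$$

**Value of $L(\psi_*)$.** The score $S$ is a randomized probability integral transform. Under the measure $|2\lambda-1|\,dP$ restricted to $\{\pm\eta>0\}$, it is distributed as Lebesgue measure on $(0,m_\pm)$, and $|\eta|=x_\pm(S)$ almost surely. Conditioning on $X$ and then using (9) and (10),

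$$\begin{aligned}
L(\psi_*)&=j_{\rm cal}+E\left[\,|2\lambda-1|\,\big|1\{\eta>0\}-\psi_*(\eta)\big|\,\right]\\
&=j_{\rm cal}+\int_0^{m_+}[1-\psi_*\{x_+(t)\}]\,dt+\int_0^{m_-}\psi_*\{-x_-(t)\}\,dt\\
&=j_{\rm cal}+\int_0^m[1-h\{r(t)\}]\,dt=j_{\rm adapt}.
\end{aligned}$$

**Attainment.** Lemma 1 gives $\varepsilon_n=0$ for the folded match. We examine the three terms of (7) with $\psi=\psi_*$.

For the first term, note that $ED_s=0$ in strata of the first two kinds. For the first kind this holds because the two sides contribute the Lebesgue measure of the same set of scores, with opposite signs. Strata of the third kind lie on one side of one half. There, majority units have $|Z_i-\psi_i|=0$ by (10), and at most $|D_s-ED_s|$ minority units are unmatched. By (6),

$$\sum_{i\text{ unmatched}}|Z_i-\psi_i|\le\sum_s|D_s-ED_s|=o_P(n).$$

The first term of (7) is therefore $nL(\psi_*)+o_P(n)$.

The second term is $O_P(\sqrt n)$, since given $\mathcal F$ it has mean zero and variance at most $K$.

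For the third term, $V_k$ and $d_k$ never have opposite signs, so each summand is at most $|V_k|-|d_k|$. Unless the two logits in a pair have opposite signs, they differ by at most $\delta_n$, and then $|V_k|\le\delta_n/2$. If they have opposite signs, let $s\le s'<m$ be their folded scores. The interval between the logits contains $I_{r(s)}$ and is contained in $I_{r(s')}$. By (9),

$$|V_k|-|d_k|\le h\{r(s')\}-h\{r(s)\}\le\delta_n/2.$$

The third term is thus $o(n)$.

We conclude that $J_n/n\to L(\psi_*)=j_{\rm adapt}$. Theorem 1 applied to this calibrated design gives $j_{\rm adapt}\le L(\psi)$ for every $\psi\in\Psi$. $\square$

### A.5 Proof of Theorem 3

**Upper bound.** Let $N(\mathbf z)$ count minority units under assignment $\mathbf z$. On $\mathcal Z_{\mathcal M}$, unmatched units contribute a fixed nonnegative amount, and each nonstraddling pair contributes one. A straddling pair contributes two with some $Q$-probability $q_k$, and zero otherwise. Independence gives

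$$\operatorname{Var}_QN=\sum_{k\text{ straddling}}4q_k(1-q_k).$$

Each nonstraddling pair adds at most one to $J_n$, and $4q(1-q)\le2q+2q(1-q)$. Hence

$$J_n\le E_QN+\tfrac12\operatorname{Var}_QN.\tag{11}$$

Since $0\le N/n\le1$,

$$E|E_QN/n-j_{\rm cal}|\le\varepsilon_n+E|N(\mathbf Z)/n-j_{\rm cal}|\to0.$$

To control the variance, put $v=E\{\lambda(1-\lambda)\}$ and $\overline N=\sum_i\min(\lambda_i,1-\lambda_i)$, which is $\mathcal F$-measurable. By the central limit theorem, $\{N(\mathbf Z)-\overline N\}/\sqrt n$ is asymptotically normal with mean zero and variance $v$.

Fix $v'>v$ and let $\mathcal E_n=\{\operatorname{Var}_QN\ge nv'\}$. Under $Q$, the variable $N$ is a constant plus a sum of independent terms bounded by two. On $\mathcal E_n$, the Berry–Esseen theorem therefore places its distribution function uniformly within $O(n^{-1/2})$ of a normal distribution function with variance at least $nv'$. Whatever its mean, that normal distribution puts mass at least $2\Phi(-t/\sqrt{v'})$ outside $[\overline N-t\sqrt n,\overline N+t\sqrt n]$. Thus

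$$P\{|N(\mathbf Z)-\overline N|>t\sqrt n\}\ge2\Phi(-t/\sqrt{v'})P(\mathcal E_n)-\varepsilon_n-o(1),$$

and so

$$\limsup_nP(\mathcal E_n)\le\frac{\Phi(-t/\sqrt v)}{\Phi(-t/\sqrt{v'})}.$$

The right side tends to zero as $t\to\infty$. Hence $\operatorname{Var}_QN/n\le v+o_P(1)$. Substituting in (11) and using $v\le j_{\rm cal}$ proves the bound.

**Construction in $P_a$.** Let $n_+$ and $n_-$ count units at the high and low propensity levels, and let $N_+$ and $N_-$ count minority units there. Given $\mathbf X$, the $N_\pm$ are independent $\operatorname{Bin}(n_\pm,a)$ variables. Set

$$q=\frac a2,\qquad\kappa=\frac{1-2a}2,\qquad c=\lfloor\kappa n\rfloor,\qquad v_0=\frac{a(1-a)}2,\qquad w=\kappa q(1-q).$$

Then $0<w<v_0/2$, so $s^2=w-2w^2/v_0$ is positive. Draw an auxiliary standard normal variable $\zeta$ and put

$$C=\left\lfloor cq+\frac w{v_0}(N_++N_--na)+s\sqrt n\,\zeta\right\rfloor,\qquad A_\pm=N_\pm-C.$$

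Choose uniformly among matchings that have $c$ straddling pairs, exactly $C$ of them reversed, and $A_\pm$ pairs within the two levels. Such a matching uses every minority unit. One exists precisely when

$$0\le C\le c,\qquad A_\pm\ge0,\qquad c+2A_\pm\le n_\pm.\tag{12}$$

If (12) fails, return the empty match. Condition (12) holds with probability tending to one, because

$$C/n\to\kappa q,\qquad A_\pm/n\to a(1-\kappa)/2>0,\qquad(c+2A_\pm)/n\to\tfrac12-2\kappa q<\tfrac12.$$

Let $\mathcal F$ be generated by $\mathbf X$, $\mathcal M$ and the unmatched treatments. Let $Q$ permute pairs independently, using fair coins within levels and reversing each straddling pair with probability $q$. On (12), $J_n=A_++A_-+4cq(1-q)$, so

$$J_n/n\to a+2\kappa q(1-2q)=a\{1+(1-a)(1-2a)/2\}.$$

**Calibration.** Condition on $\mathbf X$ and on values of $(A_+,A_-,C)$ satisfying (12). All treatment vectors with the resulting counts $N_\pm$ are equally likely, and each admits the same number of matchings. Hence $(\mathbf Z,\mathcal M)$ is uniform over configurations with these counts.

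It follows that the distribution of $\mathcal M$ depends on $(A_+,A_-)$ but not on $C$. Given $\mathcal M$ and $C$, the assignment is uniform among those with $C$ reversed pairs, just as it is under $Q$. The unmatched units are all majority units, so their treatments reveal nothing further.

The total variation distance between $Q$ and $P(\mathbf Z\in\cdot\mid\mathcal F)$ is therefore the distance between $\operatorname{Bin}(c,q)$ and the distribution of $C$ given $\mathbf X$, $A_+$, $A_-$ and $\{0\le C\le c\}$. For an empty match it is zero. Conditioning a distribution on the support of $\operatorname{Bin}(c,q)$ cannot increase its distance from $\operatorname{Bin}(c,q)$. Writing $\mathcal L$ for distributions given $\mathbf X$, we obtain

$$\varepsilon_n\le E\,d_{TV}\{\mathcal L(A_+,A_-,C),\ \mathcal L(A_+,A_-)\otimes\operatorname{Bin}(c,q)\}.\tag{13}$$

Fix a covariate sequence with $n_\pm/n\to1/2$. Center $(N_+,N_-,C)$ at $(an_+,an_-,cq)$ and divide by $\sqrt n$. Its mass function is a product of two binomial mass functions and a normal probability of a unit interval. By the de Moivre–Laplace local limit theorem, this mass function times $n^{3/2}$ converges, uniformly on compact sets, to the density of $(\zeta_+,\zeta_-,\zeta_C)$. Here $\zeta_\pm$ are independent centered normal variables with variance $v_0$, independent of $\zeta$, and

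$$\zeta_C=(w/v_0)(\zeta_++\zeta_-)+s\zeta.$$

Our choice of $s$ gives $\operatorname{Var}(\zeta_C)=\operatorname{Cov}(\zeta_\pm,\zeta_C)=w$. So $\zeta_C$ is independent of $(\zeta_+-\zeta_C,\zeta_--\zeta_C)$.

The map from $(N_+,N_-,C)$ to $(A_+,A_-,C)$ is a linear bijection of $\mathbb Z^3$ with determinant one, so the local limit carries over. Spread each rescaled lattice mass uniformly over its cell. By Scheffé's lemma, the density of $(A_+,A_-,C)$ converges in $L^1$ to a product density whose last factor is centered normal with variance $w$. The density of $(A_+,A_-)$ converges to the first factor, and the rescaled $\operatorname{Bin}(c,q)$ density converges to the last. The distance in (13) thus tends to zero almost surely, and bounded convergence gives $\varepsilon_n\to0$. $\square$

### A.6 Proof of Theorem 4

We use three elementary identities:

$$\int_0^1g_t(u)\,dt=\frac{u(1-u)}2,\qquad g_t(1-u)=g_{1-t}(u),\qquad g_t(u)=u(1-t)-(u-t)_+.\tag{14}$$

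Write $\widetilde G(t)=\min\{G(t),G(1-t)\}$.

**Upper bound.** Let $G_n(t)=n^{-1}\sum_ig_t(p_i)$, so that $J_n/n=4\int_0^1G_n(t)\,dt$. Unmatched units contribute zero and $p_{k2}=1-p_{k1}$, so $G_n(t)=G_n(1-t)$. Define

$$f_t(\mathbf z)=\frac1n\sum_i\left[(1-t)z_i1\{\lambda_i\le t\}+t(1-z_i)1\{\lambda_i>t\}\right].$$

Then $G_n(t)\le E_Qf_t$. Also $f_t(\mathbf Z)$ is an average of independent $[0,1]$-valued variables with mean $G(t)$, so

$$E|E_Qf_t-G(t)|\le\varepsilon_n+n^{-1/2}.$$

Applying this at $t$ and $1-t$ gives $E\{G_n(t)-\widetilde G(t)\}_+\le2(\varepsilon_n+n^{-1/2})$. Integration yields

$$E(J_n/n-j_{\rm any})_+\le8(\varepsilon_n+n^{-1/2})\to0.$$

**A symmetric refinement of the propensity score.** The function $\widetilde G$ is concave, Lipschitz, symmetric about one half, and zero at both endpoints. Its distributional second derivative defines a finite symmetric measure $\nu=-\widetilde G''$ on $(0,1)$. We have $\widetilde G(t)=\int g_t(u)\,\nu(du)$, because the two sides have the same second derivative and the same endpoint values.

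Divide the inequality $\widetilde G\le G$ by $t$ and let $t\downarrow0$. Then divide it by $1-t$ and let $t\uparrow1$. This gives

$$\int(1-u)\,\nu(du)\le E(1-\lambda),\qquad\int u\,\nu(du)\le E\lambda.$$

Add to $\nu$ atoms at $0$ and $1$ whose masses are the respective gaps in these inequalities. The result is the distribution of a variable $\Lambda\in[0,1]$ with $E\Lambda=E\lambda$ and $Eg_t(\Lambda)=\widetilde G(t)$. By (14),

$$2E\{\Lambda(1-\Lambda)\}=j_{\rm any},\qquad E(\Lambda-t)_+\ge E(\lambda-t)_+\quad\text{for all }t.$$

Strassen's theorem (1965) states that equal means and the last inequality guarantee a coupling with $E(\Lambda\mid\lambda)=\lambda$.

Fix an odd integer $\ell$. Round $\Lambda$ randomly and without bias to an adjacent point of $\{0,1/\ell,\dots,1\}$, obtaining $\Lambda^{(\ell)}$. Then $E(\Lambda^{(\ell)}\mid\lambda)=\lambda$. The probabilities $w_u=P(\Lambda^{(\ell)}=u)$ satisfy $w_u=w_{1-u}$ at interior grid points, since only the symmetric measure $\nu$ contributes to them.

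Consider the joint distribution obtained by drawing $X$, then $\Lambda^{(\ell)}$ given $\lambda(X)$, and then $Z\sim\operatorname{Bernoulli}(\Lambda^{(\ell)})$. Its $(X,Z)$ marginal is the population distribution. A matching rule can therefore give each unit a label drawn from the conditional distribution of $\Lambda^{(\ell)}$ given $(X_i,Z_i)$. Given the covariates and labels, treatments are independent with probabilities equal to the labels.

**Attainment.** For each interior grid point $u$, draw a uniform maximum matching between treated units labeled $u$ and controls labeled $1-u$. Let $K_u$ be its size. Since $w_u=w_{1-u}$, both groups have size $nuw_u+o_P(n)$, and so $K_u/n\to uw_u$.

Let $\mathcal F$ be generated by $\mathbf X$, the labels, $\mathcal M$, the unmatched treatments, and the number of treated units with each label. The assignments compatible with $\mathcal F$ are the members of $\mathcal Z_{\mathcal M}$ that preserve every $K_u$. They have equal probabilities given the labels, and equal probabilities of producing $\mathcal M$. Taking $Q$ uniform on them therefore gives $\varepsilon_n=0$.

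Under $Q$, independently for each interior $u<1/2$, a simple random sample of $K_u$ of the $K_u+K_{1-u}$ pairs with labels $\{u,1-u\}$ has its $u$-labeled member treated. Hence, with $0/0=0$,

$$\frac{J_n}n=\frac1n\sum_{0<u<1/2}\frac{4K_uK_{1-u}}{K_u+K_{1-u}}\to\sum_{0<u<1/2}4w_uu(1-u)=2E\{\Lambda^{(\ell)}(1-\Lambda^{(\ell)})\}.$$

The indicators of a simple random sample from $c\ge2$ objects have a covariance matrix with eigenvalues at most $c/\{4(c-1)\}\le1/2$. For $c=1$ the indicator is constant. Thus for any vector $\mathbf y$,

$$\operatorname{Var}_Q(\mathbf y^T\mathbf z)\le\tfrac12\sum_k(y_{k1}-y_{k2})^2\le\|\mathbf y\|^2,$$

and the design is weakly dependent uniformly in $\ell$. As $\ell\to\infty$, the limit of $J_n/n$ tends to $j_{\rm any}$. Letting $\ell$ grow sufficiently slowly with $n$ gives $J_n/n\to j_{\rm any}$ in probability.

**Comparisons.** By (14), $j_{\rm any}\le4\int_0^1G(t)\,dt=j_{\rm full}$, and $\lambda(1-\lambda)\le\min(\lambda,1-\lambda)$ gives $j_{\rm full}\le2j_{\rm cal}$. Since $G$ is continuous, $j_{\rm any}=j_{\rm full}$ exactly when $G(t)=G(1-t)$ for all $t$. The measure $-G''$ is the distribution of $\lambda$, so this holds exactly when that distribution is symmetric about one half. In $P_a$ it follows that $j_{\rm any}=2a(1-a)$. $\square$
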